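# ON A FIXED POINT METHOD BASED ON OVERLAPPING TREES FOR SOLVING LINEAR COMPLEMENTARITY PROBLEMS OF SOBOLEV TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a fixed point method for the linear complementarity problem (LCP) in which the parameter matrices are rectangular and the splitting matrix is carried by a tree. Suppose that the system matrix, symmetric or not, is equivalent with bounded constants to a discrete Sobolev norm of fixed order, or to its dual. The norm lives on $N$ points, at mutual distance at least $h$, of a unit cube of fixed dimension. For every right-hand side, accuracy $\varepsilon$ is then reached with $(\log(1/h))^{O(1)}\log(2/\varepsilon)$ products with the matrix and $N$ times as many further operations in exact arithmetic. The method is deterministic and needs no sign pattern, diagonal dominance or nondegeneracy. In particular, the finite difference obstacle problem for a clamped plate is solved in time nearly linear in the size of the grid.

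**Keywords.** Linear complementarity problem, matrix splitting, obstacle problem, multilevel method, convergence.

## 1. INTRODUCTION

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $\mathrm{LCP}(q,A)$ asks for a vector $z$ such that

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$

Large instances arise in contact mechanics, free boundary problems and constrained control; see [4].

Pivoting is usually too expensive for such instances, so they are treated by iteration. Examples are projected splitting methods [14], modulus-based methods [1] and the fixed point method of Fang [6]. Kumar, Deepmala and Das [11] extended the last method by two diagonal parameter matrices and a free strictly lower triangular matrix, and gave a convergence criterion for $P$-matrices. Their criterion says that $\langle B\rangle-|B-A|$ is an $M$-matrix for a triangular splitting matrix $B$. It can therefore hold only when $A$ is an $H_+$-matrix; compare [19].

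The aim behind these methods is to solve a large LCP at a cost close to its size. Outside the $H_+$ class, this aim is already difficult for the plate matrix. A good preconditioner for $A$ does not settle it, because each step then requires an LCP with the preconditioner.

The closest results are the following.

- For second order obstacle problems in two dimensions, multilevel methods have global rates that deteriorate only polylogarithmically [17], [7]. See [18] for recent upper and lower bounds. For fourth order problems there are two-level Schwarz methods [16].
- Chen, Peng and Wang [3] solve the LCP of a graph Laplacian in randomized nearly linear time. Used as a preconditioner, their method covers second order problems on grids. It does not extend in this way to higher order (Proposition 17).
- Interior point methods take nearly linear time when the treewidth is polylogarithmic [5], [9]. A grid with $n$ points in dimension $d\ge2$ has treewidth of order $n^{1-1/d}$.

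We modify the scheme of [11] in two ways. The parameter matrices become rectangular, so that every unknown has several copies. The triangular matrix is replaced by a matrix on the copies that has the structure of a tree. Averaging the copies preserves nonnegativity, and the LCP on the tree is cheap.

Our main result, Theorem 15, concerns matrices that are uniformly equivalent to a Sobolev norm of fixed order or to its dual, in fixed dimension. If the points have inverse polynomial separation and products with $A$ take nearly linear time, then so does the LCP. Fractional and negative orders, scattered points and nonsymmetric matrices are allowed. To our knowledge, no such bound was known even for the plate in two dimensions.

Several ingredients come from linear problems. Overlapping trees with copying and averaging were used for image estimation by Irving, Fieguth and Willsky [10]. The two inequalities in Theorem 10 are those of the fictitious space lemma [15]; see also [13]. One estimate is a multipole expansion in the spirit of [8]. Refinement by corrections that are optimal up to a constant factor is used in [3]. Randomized solvers for the tree subproblem are known [5], [9], and we give a short deterministic one in the form needed. The main new step is a tree whose averaging preserves the constraints and loses only polylogarithmic factors over all levels together.

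Section 2 contains definitions and lemmas. Section 3 presents the method and its analysis. Section 4 treats two families of examples, and Section 5 concludes.

## 2. PRELIMINARIES

Inequalities between vectors are componentwise, and $|x|$ is the Euclidean norm of a vector. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\|z\|_X=(z^TXz)^{1/2}$ and abbreviate "symmetric positive definite" to SPD.

Two integers $d,r\ge1$ are fixed. Positive constants $C,c$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$ and $r$ unless stated otherwise. An *operation* is an exact arithmetic operation, comparison, integer part or square root, or one evaluation of the weight $\varphi$ below.

**Definition 1** ([4]). A matrix is a *$P$-matrix* if its principal minors are positive. It is an *$H_+$-matrix* if its diagonal is positive and its comparison matrix $\langle A\rangle$ has a nonnegative inverse. Here $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

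**Definition 2.** Let the following data be given:

- a number $0<h\le1/2$, and points $x_1,\dots,x_N\in[0,1]^d$ with $\|x_i-x_j\|_\infty\ge h$ for $i\ne j$;
- a nondecreasing weight $\varphi:[0,\infty)\to(0,\infty)$ such that $\varphi(t)/(1+t^2)^r$ is nonincreasing;
- numbers $\nu_i\ge h^{-d}/\varphi(1/h)$.

For $w\in\mathbb R^N$ put $\hat w(\xi)=\sum_iw_i\exp(\mathrm i\,\xi\cdot x_i)$, and define the SPD matrix $K$ by

$$w^TKw=\int_{|\xi|\le1/h}\frac{|\hat w(\xi)|^2}{\varphi(|\xi|)}\,d\xi+\sum_i\nu_iw_i^2.\tag{2}$$

A *Sobolev matrix* is a principal submatrix $H$ of $K^{-1}$.

The weight $\varphi(t)=(1+t^2)^s$, $0\le s\le r$, gives a discrete Sobolev norm with $s$ derivatives. Passing to a principal submatrix imposes zero values at the omitted points. Our algorithm receives the data and the index set of $H$. It never forms $K$ or $H$.

**Definition 3.** Let $S$ be SPD and $\gamma\ge1$. A real matrix $A$ is *$\gamma$-equivalent* to $S$ if

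$$z^TAz\ge\|z\|_S^2,\qquad y^TAz\le\gamma\|y\|_S\|z\|_S\qquad\text{for all }y,z.$$

Such an $A$ is a $P$-matrix, so (1) has a unique solution $z^*$ [4].

**Definition 4.** Let $c\mapsto i(c)$ map a set of $M$ *copies* onto $\{1,\dots,n\}$. Let $\vartheta_c\ge0$ satisfy $\sum_{i(c)=i}\vartheta_c=1$ for each $i$. The associated *copying pair* $(E,\Omega)$ is given by

$$(Ez)_c=z_{i(c)},\qquad(\Omega e)_i=\sum_{i(c)=i}\vartheta_ce_c .$$

Both matrices are nonnegative, and $\Omega E=I$.

**Definition 5.** Consider a rooted tree with $T$ nodes and depth $D$. Each node $u$ has at most $W$ children and carries a vector $y_u$ of dimension at most $W$. Exactly $M$ designated nodes carry the scalars $e_c$. For each $u$, let $a_u$ be a positive semidefinite quadratic form in $y_u$ and the vector of its parent, and suppose that $\sum_ua_u$ is positive definite. The SPD matrix $B$ defined by

$$e^TBe=\min\sum_ua_u,$$

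where the minimum is over all variables other than $e$, is a *tree matrix* of size $T$, depth $D$ and width $W$.

For bounded $W$, block elimination along the tree gives the minimizing variables and the product $Be$ in $O(T)$ operations.

**Lemma 6.** *Let $P$ be SPD, let $\hat y$ solve $\mathrm{LCP}(b,P)$, and put $\mathcal E(y)=\frac12\|y\|_P^2+b^Ty$. Then $\mathcal E(y)-\mathcal E(\hat y)\ge\frac12\|y-\hat y\|_P^2$ for $y\ge0$. If changing $b$ by $\Delta b$ changes $\hat y$ by $\Delta y$, then*

$$\|\Delta y\|_P^2+\|P\Delta y+\Delta b\|_{P^{-1}}^2\le\|\Delta b\|_{P^{-1}}^2 .$$

*Proof.* Expand the squares. Complementarity gives $(P\hat y+b)^T(y-\hat y)\ge0$ and $\Delta y^T(P\Delta y+\Delta b)\le0$. ∎

**Lemma 7.** *For every $\ell>0$, the weight of Definition 2 satisfies*

$$\varphi(t)\le\varphi(1/\ell)(1+\ell^2t^2)^r\quad(t\ge0),\qquad\varphi(1/\ell)(\ell t)^{2r}\le\varphi(t)\quad(0\le t\le1/\ell).$$

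*Proof.* Use the two monotonicity assumptions, together with $(1+t^2)/(1+\ell^{-2})\le1+\ell^2t^2$ and, for $\ell t\le1$, the bound $\ell^2t^2(1+\ell^{-2})\le1+t^2$. ∎

**Lemma 8.** *Let $f(x)=\int\exp(\mathrm i\,\xi\cdot x)\varrho(\xi)\,d\xi$, and let $\square$ run over the closed cubes of the lattice $\ell\mathbb Z^d$. Then*

$$\sum_\square\sup_\square|f|^2\le C\ell^{-d}\int(1+\ell^2|\xi|^2)^d|\varrho|^2\,d\xi.\tag{3}$$

*For the points of Definition 2 and $\ell\le h$,*

$$\int(1+\ell^2|\xi|^2)^{-d}|\hat w|^2\,d\xi\le C\ell^{-d}|w|^2.\tag{4}$$

*Proof.* The Sobolev embedding, scaled to $\square$, gives

$$\sup_\square|f|^2\le C\sum_{|\beta|\le d}\ell^{2|\beta|-d}\int_\square|\partial^\beta f|^2 .$$

Summation and Plancherel's theorem give (3). Each cube contains at most $2^d$ of the points, and $\int\hat w\varrho=\sum_iw_if(x_i)$. Hence (4) follows from (3) by duality. ∎

## 3. MAIN RESULTS

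Fix a copying pair $(E,\Omega)$, an SPD matrix $B$ of order $M$, and $\tau>0$. For $z\ge0$, let $s(z)$ be the solution of

$$\mathrm{LCP}\big(\tau\Omega^T(Az+q)-BEz,\;B\big).\tag{5}$$

Equivalently, $s(z)=Ez+e$, where $e$ minimizes

$$g_z(e)=\tfrac12\|e\|_B^2+\tau(Az+q)^T\Omega e\qquad\text{over }e\ge-Ez.\tag{6}$$

We first write the LCP as a fixed point equation.

**Theorem 9.** *A vector $z\ge0$ solves $\mathrm{LCP}(q,A)$ if and only if $z=\Omega s(z)$.*

*Proof.* Put $w=Az+q$. If $z$ solves (1), then $w^T\Omega e=w^T\Omega(e+Ez)\ge0$ for every feasible $e$. So $e=0$ is the minimizer in (6).

Conversely, suppose that the minimizer satisfies $\Omega e=0$. Then $\frac12\|e\|_B^2=g_z(e)\le g_z(0)=0$, so $e=0$. For $z'\ge0$ the direction $E(z'-z)$ is feasible, and optimality gives $w^T(z'-z)\ge0$. This is equivalent to (1). ∎

The subproblem (6) need only be solved up to a factor of two.

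**Algorithm 1 (Fixed point method with copies).**

- Choose $z^{(0)}\ge0$.
- For $k=0,1,2,\dots$, with $z=z^{(k)}$:
  - find $e\ge-Ez$ such that $g_z(e)\le\frac12\min_{e'\ge-Ez}g_z(e')$;
  - set $z^{(k+1)}=z+\Omega e$.

The iterates are nonnegative, since $z+\Omega e=\Omega(Ez+e)$. When $E=\Omega=I$, the iteration $z\mapsto\Omega s(z)$ is an ordinary splitting method. Formula (5) also makes sense for a triangular $B$ with positive diagonal. In the notation of [11], the choice $\tau=1$, $B=\Omega_2\Omega_1^{-1}-L_1-\phi$ gives the method of that paper.

**Theorem 10.** *Let $A$ be SPD, put $\mathcal E(z)=\frac12\|z\|_A^2+q^Tz$, and suppose that*

$$\tau\,\Omega^TA\Omega\preceq B,\qquad E^TBE\preceq\kappa\tau A,\qquad\kappa\ge1.$$

*Then Algorithm 1 satisfies*

$$\mathcal E(z^{(k+1)})-\mathcal E(z^*)\le\Big(1-\frac1{2\kappa}\Big)\big(\mathcal E(z^{(k)})-\mathcal E(z^*)\big).$$

*Proof.* Write $z=z^{(k)}$. The first hypothesis gives $\tau(\mathcal E(z+\Omega e)-\mathcal E(z))\le g_z(e)$. The vector $e'=E(z^*-z)/\kappa$ is feasible in (6), so $g_z(e)\le\frac12g_z(e')$. By the second hypothesis,

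$$g_z(e')\le\frac\tau\kappa\Big(\tfrac12\|z^*-z\|_A^2+(Az+q)^T(z^*-z)\Big)=\frac\tau\kappa\big(\mathcal E(z^*)-\mathcal E(z)\big).$$

These three inequalities give the claim. ∎

Next we construct the parameter matrices for a Sobolev matrix. Put $\ell_j=3(3/4)^j$, and let $J$ be the least integer with $\ell_J\le h$. Then $J\asymp\log(1/h)$, $\ell_J>3h/4$ and $\log N=O(J)$.

**Lemma 11.** *In $NJ^{O(1)}$ operations one can construct a tree of open boxes $Q$, with levels $0,\dots,J$, and functions $\Theta_Q\ge0$ of class $C^{r+d}$, with the following properties.*

1. *A box of level $j$ has sides at most $\ell_j$, lies in its parent, and has at most $2^d$ children. Every closed cube of side $\ell_j$ meets at most $CJ^d$ boxes of level $j$.*
2. *Every box contains a point $x_i$. All leaves have level $J$ and contain exactly one such point.*
3. *$\Theta_Q$ vanishes outside $Q$. At each $x_i$, the function of the root equals $1$, and the function of a nonleaf box equals the sum of those of its children.*
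4. *On level $j$, $|\partial^\beta\Theta_Q|\le C(J/\ell_j)^{|\beta|}$ for $|\beta|\le r+d$.*

*Proof.* Fix a piecewise polynomial function $\chi:\mathbb R\to[0,1]$ of class $C^{r+d}$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For each coordinate we build a tree of open intervals. Its root is $(-1,2)$, with the function $\chi(t+1)\chi(2-t)$.

Let $I=(a,b)$ be a node of level $j<J$, with function $\theta_I$. If $|I|\le\ell_{j+1}$, it has one child, with the same interval and function. Otherwise, choose an open cell $(a',b')$ of the lattice $\frac{\ell_j}{40J}\mathbb Z$ that lies in the middle half of $I$ and *has not been chosen by another node of level $j$*. The children are $(a,b')$ and $(a',b)$, with the functions

$$\theta_I(t)\Big(1-\chi\Big(\frac{t-a'}{b'-a'}\Big)\Big),\qquad\theta_I(t)\,\chi\Big(\frac{t-a'}{b'-a'}\Big).$$

A child is discarded if it contains this coordinate of none of the points.

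We claim that the intervals of level $j$ have lengths in $[\ell_j/4,\ell_j]$ and cover each real number at most $j+1$ times. Suppose this holds on level $j$. The intervals that meet a given interval of length $\ell_j$ lie in one of length $3\ell_j$, so there are at most $12(j+1)$ of them. For $j<J$ this is at most $12J$. The middle half of an interval to be split is longer than $3\ell_j/8$, so it contains at least $15J-1$ cells. Thus a free cell exists.

The two children have lengths between $|I|/4$ and $3|I|/4$. The chosen cells are disjoint, so the covering number grows by at most one. This proves the claim.

The boxes of level $j$ are the products of intervals of level $j$ that contain some $x_i$. Parents and functions are also formed as products. Properties 1–3 follow. In particular, an open box with sides at most $h$ cannot contain two of the points.

Apart from the root factors, $\theta_I$ has at most one factor from each level $j'<j$. The $k$th derivative of that factor is at most $(CJ/\ell_{j'})^k$ for $0\le k\le r+d$. Leibniz's rule bounds the $k$th derivative of $\theta_I$ by $(C\sum_{j'\le j}J/\ell_{j'})^k$, which gives property 4.

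To build the tree, pass the lists of points from parents to children and keep the chosen cells in a search tree. Each point belongs to at most $(J+1)^d$ boxes per level, which gives the stated cost. ∎

**Theorem 12.** *Let $H$ be a Sobolev matrix. In $NJ^{O(1)}$ operations one can construct a copying pair, a tree matrix $B$ of size $O(NJ^{d+1})$, depth $J+1$ and width $O(1)$, and a positive diagonal matrix $\Lambda$, such that*

$$\Omega^TH\Omega\preceq\kappa_1B,\qquad E^TBE\preceq\kappa_2H,\qquad h^C\Lambda\preceq B\preceq\Lambda,\tag{7}$$

*where $\kappa_1=CJ^{3d+2r+1}$ and $\kappa_2=CJ^{d+1}$.*

*Proof.* First let $H=K^{-1}$.

*Construction.* The copies are the leaves $c$ of the tree in Lemma 11. Choose one of the points in each box $Q$ and call it $x_Q$. For a leaf, $x_c=x_{i(c)}$ defines $i(c)$, and we put $\vartheta_c=\Theta_c(x_c)$. Property 3 shows that this is a copying pair.

For $Q$ of level $j$, $|\beta|<r$ and $\lambda\in\mathbb R^M$, set

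$$\pi_{Q\beta}(x)=\Big(\frac{x-x_Q}{\ell_j}\Big)^\beta,\qquad\sigma_Q=\ell_j^d\,\varphi(1/\ell_j),\qquad\mathcal M_{Q\beta}(\lambda)=\sum_{c\le Q}\lambda_c\pi_{Q\beta}(x_c).$$

Here $c\le Q$ means that $c$ is a leaf of the subtree at $Q$. Let $B=G^{-1}$, where

$$\lambda^TG\lambda=\sum_{Q,\beta}\sigma_Q^{-1}\mathcal M_{Q\beta}(\lambda)^2+\sum_c\nu_{i(c)}\lambda_c^2.\tag{8}$$

For a polynomial $p$ of degree less than $r$, let $|p|_Q$ be the Euclidean norm of its coefficients in the basis $\pi_{Q\beta}$. Let $Q'$ denote the parent of $Q$, with $p_{Q'}=0$ at the root. We claim that

$$e^TBe=\min_{(p_Q)}\Big(\sum_Q\sigma_Q|p_Q-p_{Q'}|_Q^2+\sum_c\frac{(e_c-p_c(x_c))^2}{\nu_{i(c)}}\Big).\tag{9}$$

This is the Woodbury identity

$$e^T(FF^T+V)^{-1}e=\min_a\big(|a|^2+\|e-Fa\|^2_{V^{-1}}\big),$$

with $V=\operatorname{diag}(\nu_{i(c)})$ and with $a$ listing the coefficients of the polynomials $\sqrt{\sigma_Q}\,(p_Q-p_{Q'})$. Let $Q$ carry $p_Q$, and attach to each leaf a child carrying $e_c$. Then (9) shows that $B$ is a tree matrix of the stated size, depth and width.

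*The first inequality.* For SPD matrices $X,Y$ and any $Z$, the statements $ZXZ^T\preceq\kappa Y$ and $Z^TY^{-1}Z\preceq\kappa X^{-1}$ are equivalent. Both say that $\|Y^{-1/2}ZX^{1/2}\|^2\le\kappa$. It therefore suffices to prove $\Omega G\Omega^T\preceq\kappa_1K$.

Let $\lambda=\Omega^Tw$. The last sum in (8) is at most $\sum_i\nu_iw_i^2$. By property 3,

$$\mathcal M_{Q\beta}(\lambda)=\sum_iw_i\,(\Theta_Q\pi_{Q\beta})(x_i).$$

Fix $j$ and $\beta$, and put $k=r+d$. Let $f=\sum_Qt_Q\Theta_Q\pi_{Q\beta}$, summed over level $j$, where $\sum t_Q^2=1$. Properties 1 and 4 give

$$\ell_j^{2|\beta'|}\int|\partial^{\beta'}f|^2\le CJ^{d+2k}\ell_j^d\qquad(|\beta'|\le k).$$

Writing $f$ as in Lemma 8, we obtain $\int(1+\ell_j^2|\xi|^2)^k|\varrho|^2\le CJ^{d+2k}\ell_j^d$. Also $\sum_Qt_Q\mathcal M_{Q\beta}(\lambda)=\int\hat w\varrho$. Apply the Cauchy–Schwarz inequality, maximize over $(t_Q)$, and use Lemma 7:

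$$\sum_{Q\text{ of level }j}\frac{\mathcal M_{Q\beta}(\lambda)^2}{\sigma_Q}\le CJ^{d+2k}\int\frac{|\hat w|^2\,d\xi}{\varphi(1/\ell_j)(1+\ell_j^2|\xi|^2)^k}\le CJ^{d+2k}\int\frac{|\hat w|^2\,d\xi}{\varphi(|\xi|)(1+\ell_j^2|\xi|^2)^d}.$$

The part of the last integral with $|\xi|\le1/h$ is bounded by the integral in (2). Since $\ell_j>3h/4$, inequality (4) bounds the rest by

$$\frac{Ch^{-d}}{\varphi(1/h)}|w|^2\le C\sum_i\nu_iw_i^2 .$$

Summing over $j$ and $\beta$ proves the first inequality.

*The second inequality.* It suffices to prove $EKE^T\preceq\kappa_2G$. Let $\lambda$ be arbitrary and $w=E^T\lambda$. Each point has at most $CJ^d$ copies, so

$$\sum_i\nu_iw_i^2\le CJ^d\sum_c\nu_{i(c)}\lambda_c^2 .$$

The square root of the integral in (2) is the supremum of $|\sum_c\lambda_cf(x_c)|$ over all $f$ as in Lemma 8 with $\varrho$ supported in $|\xi|\le1/h$ and $\int\varphi(|\xi|)|\varrho|^2\le1$. Fix such an $f$. Let $f_j$ be its part with frequencies $|\xi|\le1/\ell_j$, so that $f_J=f$.

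For $Q$ of level $j$, let $p_Q$ be the Taylor polynomial of $f_j$ at $x_Q$, of degree less than $r$. Then $p_c(x_c)=f(x_c)$ at every leaf. Telescoping along the paths from the root gives

$$\Big|\sum_c\lambda_cf(x_c)\Big|^2=\Big|\sum_Q\sum_{c\le Q}\lambda_c(p_Q-p_{Q'})(x_c)\Big|^2\le\lambda^TG\lambda\,\sum_Q\sigma_Q|p_Q-p_{Q'}|_Q^2.\tag{10}$$

Let $j\ge1$. At $x_Q$, the derivatives of $p_Q-p_{Q'}$ of order less than $r$ equal those of $(f_j-f_{j-1})+(f_{j-1}-p_{Q'})$. Taylor's theorem in the convex set $Q'$ yields

$$|p_Q-p_{Q'}|_Q\le C\sum_{|\beta|<r}\ell_j^{|\beta|}\sup_{Q'}|\partial^\beta(f_j-f_{j-1})|+C\sum_{|\beta|=r}\ell_j^r\sup_{Q'}|\partial^\beta f_{j-1}| .$$

Square and sum over level $j$, using property 1 and (3) with $\ell=\ell_{j-1}$. The frequencies of $f_j-f_{j-1}$ satisfy $3/4\le\ell_j|\xi|\le1$. Hence, by Lemma 7,

$$\sum_{Q\text{ of level }j}\sigma_Q|p_Q-p_{Q'}|_Q^2\le CJ^d\int_{|\xi|\le1/\ell_j}\varphi(1/\ell_j)(\ell_j|\xi|)^{2r}|\varrho|^2\,d\xi\le CJ^d .$$

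The root contributes at most $C\varphi(1/3)\int|\varrho|^2\le C$, because $\varphi(1/3)\le C\varphi(0)$. Thus the last sum in (10) is at most $CJ^{d+1}$, as required.

*The third inequality.* We have $|\pi_{Q\beta}|\le1$ on $Q$, and

$$\sigma_Q^{-1}\le Ch^{-d}/\varphi(0)\le Ch^{-2r}\nu_i\qquad\text{for all }i.$$

So $V\preceq G\preceq CJMh^{-2r}V\preceq h^{-C}V$. Take $\Lambda=V^{-1}$.

*Principal submatrices.* Keep only the copies of the retained points, and take the corresponding submatrices of $E,\Omega,B,\Lambda$. The inequalities (7) are inherited, because $E$ and $\Omega$ connect a point only with its own copies. Formula (9), with $e_c=0$ for the other copies, again defines a tree matrix. ∎

We now solve the subproblem. Let $B$ be any tree matrix of bounded width, let $b\in\mathbb R^M$, and let $l\in\mathbb R^M$ be nonnegative. For the variables $y=(y_u)$ of Definition 5, which include $e$, and for $\mu>0$, put

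$$f(y)=\tfrac12\sum_ua_u+b^Te,\qquad\Phi_\mu(y)=\frac{f(y)}\mu-\sum_c\log(e_c+l_c).$$

We set $\Phi_\mu=+\infty$ unless all $e_c+l_c$ are positive.

Call the nodes of the tree *ordinary*. Attach to the node carrying $e_c$ a *barrier node*, which has no variable of its own. Let $x$ denote the value of the parent's variable. Then $\Phi_\mu$ is a sum of node costs: a convex quadratic $\psi_u(x,y)$ at an ordinary node with value $y$, and $-\log(x+l_c)$ at a barrier node. At the root, $x$ is absent.

Let $V_u(x)$ be the least total cost of the subtree at $u$ for given $x$. It is finite at ordinary nodes, because $f$ is strictly convex and quadratic.

Put $\eta=1/(10(D+2))$. Each node stores an *anchor* $x_u$ and a convex quadratic *model* $m_u(x)$. Let $|\cdot|_u$ be the seminorm given by the Hessian of $m_u$. At a barrier node,

$$m_u(x)=-\log(x_u+l_c)-t+t^2,\qquad t=\frac{x-x_u}{x_u+l_c},\qquad|x-x_u|_u=\sqrt2\,|t|.$$

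An ordinary node also stores a value $y_u$ and a matrix $X_u$. For such a node put

$$F_u(x,y)=\psi_u(x,y)+\sum_{v\text{ child of }u}m_v(y),$$

and denote the blocks of its Hessian by $F_{xx},F_{xy},F_{yx},F_{yy}$.

**Algorithm 2 (Centering on a tree).**

- **Move**$(u,x)$. At a barrier node, set $x_u\leftarrow x$. At an ordinary node, set $y_u\leftarrow y_u+X_u(x-x_u)$, then $x_u\leftarrow x$, and call Settle$(u)$.
- **Settle**$(u)$.
  1. For each child $v$ with $|y_u-x_v|_v\ge\eta$, call Move$(v,y_u)$.
  2. Let $\bar y$ minimize $F_u(x_u,\cdot)$, and put $\delta=\|\bar y-y_u\|_{F_{yy}}$. If $\delta>\eta$, set $y_u\leftarrow y_u+\frac\eta\delta(\bar y-y_u)$ and return to line 1.
  3. Set $X_u=-F_{yy}^{-1}F_{yx}$, $\Sigma_u=F_{xx}+F_{xy}X_u$, and
  $$m_u(x)=F_u\big(x,\,y_u+X_u(x-x_u)\big)+\tfrac\eta2\|x-x_u\|^2_{\Sigma_u}.$$
- **Main.** Take all values and anchors from a starting point $y^0$. Call Settle at every ordinary node, children before parents. Return the extension from the root.

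The *extension* of $x$ from $u$ gives $u$ the value $y_u+X_u(x-x_u)$ and continues in the same way down the subtree.

The matrix $F_{yy}$ is positive definite. Indeed, by induction from the leaves, it dominates the Schur complement onto $y_u$ of the Hessian of $f/\mu$ in the variables of the subtree.

**Lemma 13.** *If $\Phi_\mu(y^0)\le\min\Phi_\mu+\Delta$, then Algorithm 2 takes $O(T+(D+2)^3\Delta)$ operations and returns a point $y$ with $\Phi_\mu(y)\le\min\Phi_\mu+4T$.*

*Proof.* When Settle$(u)$ returns, $u$ and all its ordinary descendants are *settled*. This means that $\delta\le\eta$, that $|y_u-x_v|_v<\eta$ for each child $v$, and that the formulas of line 3 hold. Barrier nodes always count as settled.

The Hessian of $m_u$ is $(1+\eta)\Sigma_u$, and $\|\xi\|_{\Sigma_u}^2$ is the Hessian form of $F_u$ at $(\xi,X_u\xi)$. Therefore

$$|X_u\xi|_v\le\|\xi\|_{\Sigma_u}\le|\xi|_u\qquad\text{for every child }v.\tag{11}$$

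*Size of the moves.* Every call Move$(v,x)$ at depth $j\ge1$ has $|x-x_v|_v\le(j+1)\eta$. After a step in line 2 at the parent, the displacement is at most $2\eta$. After a Move of the parent, it is at most $\eta+j\eta$, by (11) and induction on depth.

Barrier nodes have depth at most $D+1$, so $|t|\le1/10$ there. In this range $-\log(1+t)\le-t+\frac34t^2$, and hence

$$m_u(x)-V_u(x)\ge\tfrac18|x-x_u|_u^2\qquad\text{at a barrier node.}\tag{12}$$

*Upper bound.* Let $u$ be settled, of depth $j$, and let $|x-x_u|_u\le(j+1)\eta$. Then the extension of $x$ has cost at most $m_u(x)$. For barrier nodes this is (12). For ordinary nodes it follows by induction from the leaves, using (11) and line 3. In particular, $V_u(x)\le m_u(x)$.

*Work.* An *event* is a call of Move or a step in line 2. We prove by induction from the leaves that all calls terminate, and that:

- a call Settle$(u)$ containing $k$ events lowers $F_u(x_u,y_u)$ by at least $k\eta^3/4$;
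- a call Move$(u,x)$ containing $k$ events, itself included, lowers $m_u(x)$ by at least $k\eta^3/4$.

At a barrier node this follows from (12), since the displacement is at least $\eta$.

In Settle$(u)$, the calls in line 1 are covered by induction. A step in line 2 lowers $F_u$ by $\eta\delta-\eta^2/2\ge\eta^2/2$. After line 1, the upper bound gives $F_u(x_u,y_u)\ge V_u(x_u)>-\infty$, so the loop terminates.

In Move$(u,x)$ at an ordinary node, the two assignments leave $F_u(x_u,y_u)$ below the old value $m_u(x)$ by at least $\eta^3/(2(1+\eta))\ge\eta^3/4$. The new value $m_u(x)$ is the final value of $F_u(x_u,y_u)$. This completes the induction.

Now add these estimates over the calls made by Main. With $k$ events in all, the output $y$ satisfies

$$\min\Phi_\mu\le\Phi_\mu(y)\le m_{\rm root}\le\Phi_\mu(y^0)-k\eta^3/4.\tag{13}$$

So $k\le4\Delta/\eta^3$. The total work is $O(T+k)$.

*Lower bound.* Let $u$ be settled, of depth $j$, with $T_u$ nodes in its subtree, barrier nodes included. We claim that for all $x$,

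$$V_u(x)\ge m_u(x_u)+\nabla m_u(x_u)^T(x-x_u)+3j\eta\,|x-x_u|_u-(2T_u-1).\tag{14}$$

At a barrier node, $3j\eta\sqrt2\le1/2$. So (14) follows from $-\log(1+t)\ge-t+|t|/2-1$, which holds for all $t>-1$.

Let $u$ be ordinary, and assume (14) for its children. Put $\rho=3(j+1)\eta\le3/10$, $\xi=x-x_u$ and $\zeta=y-y_u$. For a child $v$ we move the centre of (14) from $x_v$ to $y_u$. Since $|y_u-x_v|_v<\eta$, this loses at most $\eta|\zeta|_v+\eta^2/2+\rho\eta$. Thus

$$V_v(y)\ge m_v(y_u)+\nabla m_v(y_u)^T\zeta+(\rho-\eta)|\zeta|_v-2T_v .$$

Apply $a^2/2\ge(\rho-\eta)a-1$ to the second order term of $\psi_u$, and add. A sum of seminorms is at least the square root of the sum of their squares. Therefore

$$\psi_u(x,y)+\sum_vV_v(y)\ge F_u(x_u,y_u)+\nabla F_u(x_u,y_u)^T(\xi,\zeta)+(\rho-\eta)\,\Xi-(2T_u-1),$$

where $\Xi$ is the Hessian seminorm of $F_u$:

$$\Xi^2=\|\xi\|_{\Sigma_u}^2+\|\zeta-X_u\xi\|_{F_{yy}}^2 .$$

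The linear term equals $\nabla m_u(x_u)^T\xi+\nabla_yF_u^T(\zeta-X_u\xi)$. Since $\delta\le\eta$, it is at least $\nabla m_u(x_u)^T\xi-\eta\Xi$. Also

$$(\rho-2\eta)\,\Xi\ge(\rho-2\eta)(1-\eta)|\xi|_u\ge3j\eta|\xi|_u .$$

Minimizing over $y$ proves (14). At the root, (14) gives $\min\Phi_\mu\ge m_{\rm root}-4T$. Together with (13), this proves the lemma. ∎

**Theorem 14.** *Let $B$ be a tree matrix of size $T$, depth $D$ and bounded width. Suppose that $\Gamma^{-1}\Lambda\preceq B\preceq\Lambda$ for a given number $\Gamma$ and a given positive diagonal $\Lambda$. Let $l\ge0$, $g(e)=\frac12\|e\|_B^2+b^Te$ and $g^*=\min_{e\ge-l}g(e)$. Then a vector $e\ge-l$ with $g(e)\le g^*/2$ can be found in $O(T(D+2)^3\log(2T\Gamma))$ operations.*

*Proof.* The minimum of $f$ subject to $e\ge-l$ is $g^*$. Let $y^*$ attain it.

Suppose that $\Phi_\mu(y)\le\min\Phi_\mu+4T$. At the midpoint of $y$ and $y^*$, the function $\Phi_\mu$ is at most

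$$\Phi_\mu(y)-\frac{f(y)-g^*}{2\mu}+M\log2 .$$

Since $M\le T$ and $\Phi_{\mu/2}=\Phi_\mu+f/\mu$, we obtain

$$f(y)\le g^*+10T\mu,\qquad\Phi_{\mu/2}(y)\le\min\Phi_{\mu/2}+14T.\tag{15}$$

To start, put $\bar g(e)=\frac12\|e\|_\Lambda^2+b^Te$, and compute $\Delta_0=-\min_{e\ge-l}\bar g(e)$ coordinate by coordinate. We have $g\le\bar g$ and $\bar g(e/\Gamma)\le g(e)/\Gamma$. Moreover, $e/\Gamma$ is feasible whenever $e$ is. Hence

$$\Delta_0\le-g^*\le\Gamma\Delta_0 .$$

If $\Delta_0=0$, return $e=0$. Otherwise put $\mu=\Gamma\Delta_0$, and let $e^0$ minimize $\bar g(e)/\mu-\sum_c\log(e_c+l_c)$. This takes one quadratic equation per coordinate. Complete $e^0$ to $y^0$ with $f(y^0)=g(e^0)$.

Take any $y$ with $\Phi_\mu(y)<\infty$. Since $e/\Gamma+l\ge(e+l)/\Gamma$ and $f(y)\ge-\mu$,

$$\Phi_\mu(y^0)\le\frac{\bar g(e/\Gamma)}\mu-\sum_c\log\Big(\frac{e_c}\Gamma+l_c\Big)\le\Phi_\mu(y)+1+M\log\Gamma .$$

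Run Algorithm 2 from $y^0$. Then halve $\mu$ repeatedly, each time running Algorithm 2 from the last output, until $10T\mu\le\Delta_0/2$. Lemma 13 and (15) give the stated cost. At the end, $g(e)\le f(y)\le g^*+\Delta_0/2\le g^*/2$. ∎

We can now prove the main theorem. Put $\kappa=\kappa_1\kappa_2=O(J^{4d+2r+2})$.

**Theorem 15.** *Let $H$ be a Sobolev matrix, given by the data of Definition 2, and let $J\asymp\log(1/h)$ be as above. Let $S=H$ or $S=H^{-1}$, and let $A$ be $\gamma$-equivalent to $S$, with $\gamma$ known. Let $q$ be arbitrary.*

*(a) Suppose that $A$ is symmetric and $S=H$. Use Algorithm 1 with the parameters of Theorem 12 and $\tau=1/(\gamma\kappa_1)$. From any $z^{(0)}\ge0$, each iteration multiplies $\mathcal E(z^{(k)})-\mathcal E(z^*)$ by at most $1-1/(2\gamma\kappa)$. It costs one product with $A$ and $O(NJ^{d+5})$ operations.*

*(b) In general, for $0<\varepsilon<1$, a deterministic algorithm finds $z\ge0$ with*

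$$\|z-z^*\|_S\le\varepsilon\|q\|_{S^{-1}}.$$

*It uses at most $\gamma^2J^C\log(2/\varepsilon)$ products with $A$ and $\gamma^2\log(2\gamma)\,NJ^C\log(2/\varepsilon)$ further operations.*

*Proof.* In (a) we have $H\preceq A\preceq\gamma H$. The assertion follows from Theorems 10, 12 and 14.

For (b) we place Algorithm 1 inside the classical projection iteration of [12]. From (7) and $\Omega E=I$,

$$\kappa_1^{-1}H\preceq E^TBE\preceq\kappa_2H,\qquad\Omega^T(E^TBE)\Omega\preceq\kappa B.\tag{16}$$

Put $\omega=(\gamma\kappa)^{-2}$, and define $P$, $R$, $b$ and $Z$ as follows.

| | $P$ | $R$ | $b(z)$ | $Z(y,z)$ |
|---|---|---|---|---|
| $S=H$ | $\kappa_2^{-1}E^TBE$ | $P$ | $\omega(Az+q)-Pz$ | $y$ |
| $S=H^{-1}$ | $\kappa_1E^TBE$ | $P^{-1}$ | $z-\omega P(Az+q)$ | $Py+b(z)$ |

Write $P=tE^TBE$. By (16), Theorem 10 applies to every LCP with matrix $P$, with $\tau=1/(t\kappa)$. Each step of Algorithm 1 for such an LCP costs $O(NJ^{d+5})$ operations.

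In both cases $R\preceq S\preceq\kappa R$. So $z^TAz\ge\|z\|_R^2$ and $\|Az\|_{R^{-1}}\le\gamma\kappa\|z\|_R$. It follows that $\|z-\omega R^{-1}Az\|_R^2\le(1-\omega)\|z\|_R^2$, and therefore

$$\|b(z)-b(z')\|_{P^{-1}}\le(1-\omega/2)\|z-z'\|_R.\tag{17}$$

Let $\hat y(z)$ solve $\mathrm{LCP}(b(z),P)$. By Lemma 6 and (17), the map $z\mapsto Z(\hat y(z),z)$ contracts the $R$-norm by the factor $1-\omega/2$. Its fixed point is $z^*$. Indeed, $\hat y(z^*)$ equals $z^*$ in the first case and $\omega(Az^*+q)$ in the second. In both cases,

$$\|Z(y,z)-Z(y',z)\|_R=\|y-y'\|_P .$$

Start from $z^0=0$ and $y^{-1}=0$. At stage $k$, apply $\lceil2\kappa\log(288/\omega^2)\rceil$ steps of Algorithm 1 to $\mathrm{LCP}(b(z^k),P)$, starting from $y^{k-1}$. Call the result $y^k$, and set $z^{k+1}=Z(y^k,z^k)$.

Let $\mathcal E_k$ be the energy of this LCP, and put $\hat y^k=\hat y(z^k)$ and $\rho_k=(1-\omega/4)^k\|q\|_{R^{-1}}$. We prove by induction that

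$$\|z^k-z^*\|_R\le\rho_k,\qquad\mathcal E_k(y^k)-\mathcal E_k(\hat y^k)\le\omega^2\rho_k^2/32.\tag{18}$$

For $k=0$, the first bound follows from $z^{*T}Az^*=-q^Tz^*$. The starting energy gap at stage $0$ is at most $\frac12\|b(0)\|_{P^{-1}}^2\le\rho_0^2$. Theorem 10 then gives the second bound.

Assume (18) at stage $k-1$. Lemma 6 gives $\|y^{k-1}-\hat y^{k-1}\|_P\le\omega\rho_{k-1}/4$. Hence

$$\|z^k-z^*\|_R\le(1-\omega/2)\rho_{k-1}+\omega\rho_{k-1}/4=\rho_k .$$

By (17), $\Delta b=b(z^k)-b(z^{k-1})$ satisfies $\|\Delta b\|_{P^{-1}}\le2\rho_{k-1}$. By Lemma 6 again, the starting gap at stage $k$ is

$$\mathcal E_{k-1}(y^{k-1})-\mathcal E_{k-1}(\hat y^k)+\Delta b^T(y^{k-1}-\hat y^k)\le\frac{\rho_{k-1}^2}{32}+2\rho_{k-1}\Big(\frac{\rho_{k-1}}4+2\rho_{k-1}\Big)\le9\rho_k^2 .$$

Theorem 10 multiplies this gap by at most $\omega^2/288$. This proves (18).

Consequently $\|z^k-z^*\|_S\le\kappa(1-\omega/4)^k\|q\|_{S^{-1}}$. We return the positive part of $z^k$. This does not increase the error in any diagonal norm. By (2),

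$$\operatorname{diag}(\nu_i)\preceq K\preceq CNh^{-2r}\operatorname{diag}(\nu_i),$$

so it increases the error in the $S$-norm by at most a factor $h^{-C}$. Thus $O(\omega^{-1}(J+\log(1/\varepsilon)))$ stages suffice. Each uses one product with $A$ and $O(\kappa\log(2\gamma\kappa))$ steps of Algorithm 1. ∎

## 4. EXAMPLES

We verify the hypothesis of Theorem 15 for two families. Constants may now also depend on the exponent $s$, and we take $r=\max(1,\lceil|s|\rceil)$. Multiplying $A$ and $q$ by a positive constant does not change the LCP.

**Example 16 (Grid problems of any order).** Let $s>-d/2$, $m\ge2$, and let $\alpha$ be any nonempty subset of $\{1,\dots,m\}^d$. For a sequence $z$ on $\mathbb Z^d$ write $\tilde z(\theta)=\sum_jz_j\exp(\mathrm i\,j\cdot\theta)$. Define $T_s$ on $\mathbb R^\alpha$ by

$$z^TT_sz=\int_{[-\pi,\pi]^d}|\theta|^{2s}|\tilde z(\theta)|^2\,d\theta .$$

*There is a Sobolev matrix $H$, with $h=1/(3m)$ and $N\le(3m+1)^d$, such that $T_s\asymp H$ if $s\ge0$ and $T_s\asymp H^{-1}$ if $s<0$.*

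*Proof.* Translate $\alpha$ so that $h\alpha\subset[1/3,2/3]^d$. Put

$$a=|s|,\quad\varphi(t)=h^{2a-d}(1+t^2)^a,\quad\nu_i=(1+h^2)^{-a},\quad g(\theta)=(h^2+|\theta|^2)^a .$$

Let $\|z\|_\pm^2=\int_{[-\pi,\pi]^d}g^{\pm1}|\tilde z|^2$. For points in $h\mathbb Z^d$, substituting $\theta=h\xi$ in (2) gives $\|w\|_K\asymp\|w\|_-$.

Fix a smooth $\psi$ supported in $(0,1)^d$ and equal to $1$ on $[1/3,2/3]^d$. For the sequence $\psi(hj)$, summation by parts gives

$$|\tilde\psi(\theta)|\le C_kh^{-d}(1+|\theta|/h)^{-k}\qquad\text{for every }k.\tag{19}$$

Also $g(\theta)\le g(\theta')(1+|\theta-\theta'|/h)^{2a}$, with distance taken on the torus. By Young's inequality, multiplication by $\psi(hj)$ is bounded in $\|\cdot\|_-$, uniformly in $h$.

If $s\ge0$, use all points of $h\mathbb Z^d\cap[0,1]^d$, and let $H=(K^{-1})_{\alpha\alpha}$. For $z$ supported in $\alpha$ we have $\|z\|_H=\sup_wz^Tw/\|w\|_K$ and $z^Tw=z^T(\psi w)$. Up to constants, the supremum may therefore be taken over all $w\in\ell^2(\mathbb Z^d)$ with the norm $\|\cdot\|_-$. So $\|z\|_H\asymp\|z\|_+$.

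Since $|\tilde z|^2\le h^{-d}|z|^2$, a ball $|\theta|\le ch$ carries at most half of $\int|\tilde z|^2$. Hence $\|z\|_+^2\asymp z^TT_sz$.

If $s<0$, use only the points $h\alpha$, and let $H=K^{-1}$. Clearly $\|z\|_-^2\le z^TT_sz$, and the two weights are comparable for $|\theta|\ge h$. For $|\theta|\le h$, the identity $\tilde z=(2\pi)^{-d}\tilde\psi*\tilde z$ and the Cauchy–Schwarz inequality give $|\tilde z(\theta)|^2\le Ch^{2a-d}\|z\|_-^2$. Finally, $\int_{|\theta|\le h}|\theta|^{-2a}\le Ch^{d-2a}$ because $2a<d$. ∎

Now let $A$ be a principal submatrix of a real $d$-level Toeplitz matrix on $\{1,\dots,m\}^d$ whose symbol $F$ satisfies

$$\operatorname{Re}F(\theta)\ge c|\theta|^{2s},\qquad|F(\theta)|\le C|\theta|^{2s}.$$

Given its entries, a product with $A$ costs $O(m^d\log m)$ operations by the fast Fourier transform. Theorem 15 solves $\mathrm{LCP}(q,A)$ to accuracy $\varepsilon$ in

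$$O\big(m^d(\log m)^C\log(2/\varepsilon)\big)$$

operations, uniformly in $q$ and $\alpha$.

The thirteen-point matrix of the clamped plate is the case $d=s=2$, $F=(4-2\cos\theta_1-2\cos\theta_2)^2$. The same bound holds for a plate whose stiffness varies between two positive constants, since its matrix is sparse and equivalent to this one.

For $s>1$, these problems cannot be brought into the $H_+$ class by a good symmetric preconditioner.

**Proposition 17.** *Let $s>1$ and $\alpha=\{1,\dots,m\}^d$. If $G$ is a symmetric $H_+$-matrix with $T_s\preceq G\preceq tT_s$, then $t\ge cm^{2s-2}$.*

*Proof.* A symmetric $H_+$-matrix is a sum of matrices $aa^T$ in which each vector $a$ has at most two nonzero entries [2]. With $\psi$ as above, put $Y_j=\psi(j/m)(1,j/m)\in\mathbb R^{d+1}$. Let $z^0,\dots,z^d$ be the coordinate sequences of $Y$. Estimate (19), applied to these smooth functions with $h=1/m$, gives $\sum_k\|z^k\|_{T_s}^2\le Cm^{d-2s}$.

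Call $i$ *central* if $i/m\in[1/3,2/3]^d$. For central $i$ and $j\ne i$, the distance from $Y_i$ to the span of $Y_j$ is at least $c/m$. So $|a_iY_i+a_jY_j|^2\ge ca_i^2/m^2$. Summing over the terms $aa^T$, and using $G_{ii}\ge(T_s)_{ii}\ge c$, we obtain

$$\sum_k\|z^k\|_G^2\ge\frac c{m^2}\sum_{i\text{ central}}G_{ii}\ge cm^{d-2}.$$

Comparing the two estimates proves the claim. ∎

**Example 18 (Kernel matrices on scattered points).** Let $s>d/2$, and take any points as in Definition 2. Let $A=A_0+\operatorname{diag}(\delta_i)$, where $\delta_i\ge0$ and $A_0$ is the Matérn matrix

$$(A_0)_{ij}=\int_{\mathbb R^d}\exp\big(\mathrm i\,\xi\cdot(x_i-x_j)\big)(1+|\xi|^2)^{-s}\,d\xi .$$

*Then $A\asymp K$ for $\varphi(t)=(1+t^2)^s$ and $\nu_i=\delta_i+h^{-d}/\varphi(1/h)$.*

*Proof.* Apply (4) with $\ell=2^{-k}h$ on the shell $2^k/h<|\xi|\le2^{k+1}/h$. This gives

$$\int_{|\xi|>1/h}\frac{|\hat w|^2}{\varphi(|\xi|)}\,d\xi\le C\sum_{k\ge0}(2^k/h)^{d-2s}|w|^2\le\frac{Ch^{-d}}{\varphi(1/h)}|w|^2 .$$

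So $A\preceq CK$.

Conversely, let $f(x)=\sum_iw_i\psi_0((x-x_i)/h)$, where $\psi_0$ is smooth, supported in $(-1/2,1/2)^d$, and $\psi_0(0)=1$. The summands have disjoint supports. By Lemma 7, the Fourier density of $f$ satisfies

$$\int\varphi(|\xi|)|\varrho|^2\,d\xi\le C\varphi(1/h)h^d|w|^2 .$$

Since $|w|^2=\int\hat w\varrho$, the Cauchy–Schwarz inequality yields $h^{-d}|w|^2/\varphi(1/h)\le Cw^TA_0w$. So $K\preceq CA$. ∎

Theorem 15(b) therefore applies with $S=K$. If $h\ge n^{-O(1)}$, it uses $(\log n)^{O(1)}\log(2/\varepsilon)$ products with $A$ and nearly linear further work, however unevenly the points are distributed.

## 5. CONCLUSION

We have studied a fixed point method in which each unknown has polylogarithmically many copies and the splitting matrix is carried by a tree of overlapping boxes. For matrices uniformly equivalent to a Sobolev norm of fixed order or to its dual, in fixed dimension, the number of products with the matrix grows only as a power of $\log(1/h)$. The remaining work is the number of points times another such power. This gives nearly linear bounds for plate problems and higher order grid problems, which are far from every symmetric $H_+$-matrix.

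The bounds are asymptotic and count exact operations. We have not optimized the logarithmic exponents, analysed rounding errors or run numerical experiments. The dependence on $\gamma$ is polynomial, so the theorem gives no uniform bound for dominant convection, unbounded contrast or general $P$-matrices.
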